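# Adaptive Sufficient Control of Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient control asks that some $T$ of the $N$ nodes of a linear network be driven to the origin, no matter which ones. In the existing minimum-cost formulation the input signal depends on the initial state, but the $T$ nodes do not. We ask how much expected energy is saved when they too are chosen after the initial state is observed. The initial state is standard Gaussian, the horizon is fixed, and each of $M$ controllers acts on one node. For every network the saving is a factor of at most $3e\binom NT^2$. When $T/N\to\tau\in(0,1)$, the exponent 2 cannot be lowered. In that regime, for networks of bounded norm with $M=o(N)$ whose non-driver coordinates are randomly rotated, the adaptive cost obeys a reverse water-filling law, up to a polynomial factor and an arbitrarily small relative change of the rate. For dense Gaussian networks with $M\le N/\log^2N$, the saving is with high probability
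$$\exp\Big((1+o(1))\sqrt{8H(\tau)(N/M)\log(N/M)}\Big),$$
where $H$ is the binary entropy. The proofs do not give an efficient way to find the nodes.

## 1. Introduction

Two questions dominate the control theory of complex networks. The first is how many controllers a network needs [2, 3]. The second is how much energy they must spend [4, 5]. With few controllers the energy is typically enormous, because the eigenvalues of the controllability Gramian decay quickly [5, 6, 7].

Target control lowers the energy by prescribing only the states of a given set of nodes [8, 9]. Chen and Yong [10] treated this set as a design variable. Li *et al.* [1] then introduced *sufficient control*, where any $T$ nodes will do, as when a majority of voters has to be won. They minimize the expected energy over the driver nodes and the controlled nodes together, and give two heuristics for this NP-hard problem.

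In these works the controlled set is fixed before the initial state is drawn. For target control this is part of the task. For sufficient control it is not: the input is already computed from the initial state, and the identity of the controlled nodes is irrelevant. We therefore study *adaptive sufficient control*, in which the controlled set may also depend on the initial state. We are not aware of earlier work on this question. Our benchmark is the exact optimum of the problem in [1], so a saving over it is a saving over every fixed-target design.

Write $K=\binom NT$. For a standard Gaussian initial state and a fixed horizon, our contributions are as follows.

- On every network, adaptivity lowers the cost by a factor of at most $3eK^2$ (Theorem 1). For $T/N\to\tau\in(0,1)$, there are networks whose fixed cost is $K^{2-o(1)}$ or more and whose adaptive cost is quasi-polynomial in $N$ (Theorem 6).
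- The adaptive cost is bounded below by a water-filling formula in the Gramian spectrum at rate $\log 2K$ (Theorem 2). For $T/N\to\tau$ and $M=o(N)$, randomly rotated networks of bounded norm attain it, up to a polynomial factor and a small relative change of the rate (Theorem 3).
- For dense Gaussian networks with $T/N\to\tau$ and $M\le N/\log^2N$, we find the logarithm of the saving with its leading constant (Theorem 5). For one controller and a majority of the nodes, the saving is $\exp((1+o(1))\sqrt{8\log2\cdot N\log N})$.

Several ideas come from elsewhere. The lower bound is a volume count of the kind used in Gaussian rate–distortion theory [11] and sparse approximation [12]. Matching such a count by a second moment is familiar from number partitioning [13] and sparse regression codes [14]. As in Lueker's work on subset sums [15], a bound on the *expectation* needs much stronger tail estimates, which we obtain by exposing fresh randomness step by step. Our estimate of the Gramian spectrum uses Hermite's construction of the Padé approximants of the exponential. It is related to Seidman's short-time asymptotics [16] and to the bands observed in [6].

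Section 2 collects preliminaries. Section 3 formulates the problem and gives the general bounds. Section 4 computes the saving for Gaussian and for extremal networks, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Control Cost and the Controllability Gramian

Logarithms are natural, and $H(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$. We write $\|X\|$ for the spectral norm of a matrix and $s_{\min}(X)$ for its least singular value. The positive constants $c,C$ depend only on parameters declared fixed, and may change from line to line.

### 2.1. Sufficient Control with a Fixed Target Set

Consider
$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad A\in\mathbb R^{N\times N},$$
on a fixed horizon $[0,t]$. The columns of $B$ are the coordinate vectors of a set $D$ of $M$ driver nodes. The initial state $x_0$ is standard Gaussian. Put
$$z=e^{At}x_0,\qquad Gu=\int_0^te^{As}Bu(s)\,ds,\qquad W=GG^*.$$
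After reversing time in the input, the final state is $z+Gu$ and the energy is $\|u\|_{L^2}^2$. Let $\sigma_1\ge\dots\ge\sigma_N$ be the square roots of the eigenvalues of the Gramian $W$. If $\|A\|\le a$, the covariance $Q$ of $z$ satisfies $e^{-2at}I\preceq Q\preceq e^{2at}I$.

The energy needed to drive a set $S$ of nodes to zero is
$$\mathcal E(S)=\min\{\|u\|^2:(z+Gu)_S=0\}.$$
It equals $z_S^{\mathsf T}W_{SS}^{-1}z_S$ if $W_{SS}$ is invertible, and is almost surely infinite otherwise. The minimum-cost problem of [1] has the optimal value
$$J^*=\min_{|D|=M}J(D),\qquad J(D)=\min_{|S|=T}\mathbb E\,\mathcal E(S).\tag{1}$$

We use the standard maximal-volume selection of rows [17].

**Lemma 1.** *A $p\times q$ matrix $X$ of rank $q$ has a set $S$ of $q$ rows with $\|X_S^{-1}\|\le p/s_{\min}(X)$.*

*Proof.* Maximize $|\det X_S|$. By Cramer's rule the entries of $XX_S^{-1}$ have modulus at most one, so $\|XX_S^{-1}\|\le p$. ∎

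**Lemma 2.** *If $\|A\|\le a$ and $\sigma_T>0$, then $e^{-2at}\sigma_T^{-2}\le J(D)\le N^3e^{2at}\sigma_T^{-2}$.*

*Proof.* We have $\mathbb E\,\mathcal E(S)=\operatorname{tr}(W_{SS}^{-1}Q_{SS})$. By interlacing, the least eigenvalue of $W_{SS}$ is at most $\sigma_T^2$, which gives the lower bound. Let the columns of $U$ be $T$ leading orthonormal eigenvectors of $W$. Then $W\succeq\sigma_T^2UU^{\mathsf T}$, and Lemma 1 gives a set $S$ with $W_{SS}\succeq\sigma_T^2N^{-2}I$. ∎

### 2.2. Gaussian Matrices

**Lemma 3.** *Let $\Gamma$ be a $p\times q$ standard Gaussian matrix with $p\ge q$, and let $x>0$.*

*a) [18, Theorem II.13] Each of the events $\|\Gamma\|>\sqrt p+\sqrt q+x$ and $s_{\min}(\Gamma)<\sqrt p-\sqrt q-x$ has probability at most $e^{-x^2/2}$.*

*b) [19, Proposition A.3] If $q\ge2$, then*
$$\mathbb P(s_{\min}(\Gamma)\le x)\le\Big(\frac{e\,x\sqrt p}{p-q+1}\Big)^{p-q+1}.$$

## 3. Adaptive Sufficient Control of General Networks

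### 3.1. Adaptive Sufficient Control Problem Formulation

The driver nodes are still installed in advance. The controlled nodes are selected once $x_0$ is known. This exchanges the inner minimum in (1) with the expectation:
$$J^*_{\rm ad}=\min_{|D|=M}J_{\rm ad}(D),\qquad J_{\rm ad}(D)=\mathbb E\min_{|S|=T}\mathcal E(S).\tag{2}$$
We call the ratio of the fixed cost to the adaptive cost the *saving*.

**Theorem 1.** *For every $A$, $D$ and $T$,*
$$J_{\rm ad}(D)\le J(D)\le3eK^2J_{\rm ad}(D).$$
*The same inequalities hold for $J^*_{\rm ad}$ and $J^*$.*

*Proof.* The first inequality is clear. If $J(D)=\infty$, every $\mathcal E(S)$ is almost surely infinite. Otherwise, each finite $\mathcal E(S)$ has the law of $\sum_j\lambda_jg_j^2$, with independent standard normal $g_j$ and $\sum_j\lambda_j\ge J(D)$. Markov's inequality applied to $e^{-\mathcal E(S)/(2y)}$ gives
$$\mathbb P(\mathcal E(S)\le y)\le e^{1/2}\prod_j(1+\lambda_j/y)^{-1/2}\le\sqrt{ey/J(D)}.$$
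Put $y_0=J(D)/(eK^2)$. A union bound gives
$$J_{\rm ad}(D)\ge\int_0^{y_0}\big(1-\sqrt{y/y_0}\big)\,dy=y_0/3.$$
Minimizing over $D$ gives the last statement. ∎

In particular, adaptivity does not change the number of controllers that are needed. It changes only the energy.

### 3.2. Converting the Choice of Targets into a Water-filling Problem

Suppose that $\sigma_T>0$, and define
$$\Phi(y)=\sum_{j=1}^T\max\{0,\log(y/\sigma_j)\}.$$
For $R\ge0$, the *water level* $\omega(R)$ is the unique $y\ge\sigma_T$ with $\Phi(y)=R$. Since $\omega(0)=\sigma_T$, Lemma 2 says that the fixed cost is about $\omega(0)^{-2}$. The next two theorems show that choosing among $K$ sets can raise the rate from $0$ to about $\log K$, and no further.

**Theorem 2.** *If $\|A\|\le a$ and $\sigma_T>0$, then*
$$J_{\rm ad}(D)\ge\tfrac12e^{-2at}\,\omega(\log2K)^{-2}.$$

*Proof.* Let $W_{SS}$ be invertible and write $\mathcal E(S)\sim\sum_j\lambda_jg_j^2$ with $\lambda_1\le\dots\le\lambda_T$. Interlacing and $Q_{SS}\succeq e^{-2at}I$ give $\lambda_j\ge e^{-2at}\sigma_j^{-2}$. Since $\mathbb P(|g_j|\le x)\le\min\{1,x\}$,
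$$\mathbb P\big(\mathcal E(S)\le e^{-2at}y^{-2}\big)\le\prod_{j\le T}\min\{1,\sigma_j/y\}=e^{-\Phi(y)}.$$
Take $y=\omega(\log2K)$ and sum over $S$. With probability at least $1/2$, every $\mathcal E(S)$ exceeds $e^{-2at}y^{-2}$. ∎

A matching upper bound needs the cheap directions to be spread over the nodes. A *random rotation* of $(A_0,D)$ is the network $OA_0O^{\mathsf T}$, where $O$ fixes the coordinates in $D$ and is Haar orthogonal on the other $N-M$ coordinates. It does not change the numbers $\sigma_j$.

**Theorem 3.** *Fix $a,t>0$ and $\tau,\eta\in(0,1)$. Let $T/N\to\tau$ and $M=o(N)$. For all large $N$, and every $(A_0,D)$ with $\|A_0\|\le a$ and $\sigma_T>0$, the random rotation of $(A_0,D)$ satisfies*
$$\mathbb E_O\,J_{\rm ad}(D)\le N^{11}\,\omega\big((1-\eta)\log K\big)^{-2}.$$

*Proof.* See Appendix A. ∎

## 4. The Saving in Gaussian and Extremal Networks

### 4.1. Converting the Gramian Spectrum into Products along Layers

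Let $\mathcal K_j$ be the range of $[B,AB,\dots,A^{j-1}B]$, with $\mathcal K_0=0$. Suppose that $\dim\mathcal K_{\ell+1}=(\ell+1)M$. The *layers*
$$V_j=\mathcal K_{j+1}\cap\mathcal K_j^\perp,\qquad0\le j\le\ell,$$
then have dimension $M$. The *link* $A_j:V_{j-1}\to V_j$ is $A$ followed by the orthogonal projection onto $V_j$. It is invertible. Let $h_j^-$ and $h_j^+$ be its least and largest singular values, and put
$$p_\ell^\pm=\prod_{j=1}^\ell h_j^\pm,\qquad\gamma_\ell=\frac{\ell!\;t^{\ell+1/2}}{(2\ell)!\,\sqrt{2\ell+1}}.$$

**Theorem 4.** *Fix $a,t>0$. There are $\ell_0$ and $C$ such that, whenever $\|A\|\le a$, $\ell\ge\ell_0$ and $\dim\mathcal K_{\ell+1}=(\ell+1)M$,*
$$C^{-1}\gamma_\ell\,p_\ell^-\le\sigma_{(\ell+1)M}\le\sigma_{\ell M+1}\le C\gamma_\ell\,p_\ell^+.$$

*Proof.* See Appendix B. ∎

**Remark 1.** A directed string with $\ell+1$ nodes and unit weights has $p_\ell^\pm=1$. For $t=2$ and strings of 3, 4 and 10 nodes, $\gamma_\ell^{-2}$ is $22.5$, $787.5$ and about $1.13\times10^{16}$. The costs in Table 1 of [1] are $51$, $1.76\times10^3$ and $2.54\times10^{16}$, larger by a nearly constant factor.

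### 4.2. Gaussian Random Networks

A *Gaussian network* is $A=N^{-1/2}Z-\kappa I$, where $\kappa\in\mathbb R$ is fixed. In the directed case, $Z$ has independent standard normal entries. In the undirected case, $Z$ is symmetric, with independent centred normal entries of variance 1 above the diagonal and 2 on it.

**Theorem 5.** *Fix $t>0$, $\kappa\in\mathbb R$ and $\tau\in(0,1)$. Let $T/N\to\tau$ and $1\le M\le N/\log^2N$, and put $L=N/M$. For a directed or undirected Gaussian network, with probability tending to one,*
$$\log J^*=(2\tau+o(1))L\log L,\qquad\log\frac{J^*}{J^*_{\rm ad}}=(1+o(1))\sqrt{8H(\tau)\,L\log L}.$$

*Proof.* See Appendix C. ∎

**Remark 2.** Consecutive layers differ in singular value by a factor of order $L$. Raising the water level by a factor $e^x$ therefore uses a rate of about $Mx^2/(2\log L)$. The available rate is about $H(\tau)N$, and the energy falls by $e^{2x}$. This explains the constant.

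With one driver, no network whose links stay bounded below saves more than a Gaussian network, to leading order in the exponent.

**Corollary 1.** *Fix $a,t,h>0$ and $\tau\in(0,1)$. Let $M=1$ and $T/N\to\tau$. Suppose that $\|A\|\le a$, $\dim\mathcal K_T=T$ and $h_j^-\ge h$ for $j<T$. Then*
$$\log\frac{J(D)}{J_{\rm ad}(D)}\le(1+o(1))\sqrt{8H(\tau)N\log N}.$$

*Proof.* Here $h_j^-=h_j^+$, so Theorem 4 gives $\sigma_{T-i}/\sigma_T\le C(CN)^i$ for $0\le i\le T/2$. For fixed $b>0$, it follows that
$$\Phi\big(\sigma_Te^{b\sqrt{N\log N}}\big)\ge(b^2/2-o(1))N.$$
Since $\log2K=(H(\tau)+o(1))N$, Theorem 2 and Lemma 2 give the claim. ∎

### 4.3. Networks with the Largest Saving

**Theorem 6.** *Fix $t>0$ and $\tau,\eta\in(0,1)$. Let $T/N\to\tau$ and $M=\lceil N/\log^2N\rceil$. For all large $N$ there is a network with $\|A\|\le1$ such that*
$$J^*\ge K^{2-\eta},\qquad J^*_{\rm ad}\le\exp(\log^3N).$$

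*Proof.* Let $A_0$ consist of $M$ disjoint directed strings that cover $T$ nodes and whose lengths differ by at most one. The other nodes are isolated. All weights are one, except that the last link of one string has weight $\varepsilon=K^{-(1-\eta/3)}$. Let $D_0$ be the set of first nodes of the strings.

The strings have $\Theta(\log^2N)$ nodes. By Theorem 4, the Gramian of each string with unit weights is at least $\mu^2I$, where $\log(1/\mu)=O(\log^2N\log\log N)$. The weak link multiplies one row and one column of the Gramian by $\varepsilon$. Hence $\sigma_{T-1}\ge\mu$ and $\sigma_T\ge\varepsilon\mu$. This gives $\Phi(\mu)\le\log(1/\varepsilon)$, and so
$$\omega\big((1-\eta/3)\log K\big)\ge\mu.$$
By Theorem 3, some rotation $A$ of $(A_0,D_0)$ has $J_{\rm ad}(D_0)\le N^{11}\mu^{-2}\le\exp(\log^3N)$.

Deleting the weak link before rotating gives a matrix $A'$ of rank $T-M-1$ with $\|A-A'\|=\varepsilon$. For any driver set, the input operator $G'$ of $A'$ has its range in $\operatorname{range}B+\operatorname{range}A'$, of dimension at most $T-1$. Thus $\sigma_T\le\|G-G'\|\le C\varepsilon$ for every driver set of $A$. Lemma 2 gives $J^*\ge c\varepsilon^{-2}\ge K^{2-\eta}$. ∎

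**Remark 3.** The unrotated pair $(A_0,D_0)$ has only one feasible target set, so its saving is 1. Its Gramian spectrum is that of $(A,D_0)$. The rotation in Theorem 3 therefore cannot simply be omitted.

## 5. Conclusion

When only the number of controlled nodes matters, choosing them after the initial state can lower the cost far below the optimum of the fixed-target problem. We found the largest possible exponent of this saving for $T$ proportional to $N$, a water-filling law for randomly rotated networks, and the leading constant for dense Gaussian networks with $M\le N/\log^2N$.

Three questions remain. We have not determined the saving for sparse Erdős–Rényi or scale-free networks, where Theorems 1 and 2 apply but Theorem 3 does not. The Gaussian formula does not cover $M$ proportional to $N$. Finally, our construction examines exponentially many target sets, and we do not know how much of the saving can be obtained in polynomial time.

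## Appendix A. Proof of Theorem 3

We first show that a random thin slab retains a proportional share of any large separated family of vectors. We then use such slabs to add controlled nodes one at a time.

**Lemma 4.** *For every $\theta,\beta\in(0,1)$ there is $\Lambda\ge1$ with the following property in every dimension. Let $\mathcal V$ be a finite set of unit vectors at pairwise distance at least $\theta$. For each $v\in\mathcal V$, let $w_v\perp v$ be a unit vector. Let $0<\varepsilon\le1$ with $\varepsilon|\mathcal V|\ge\Lambda$, and let $g$ be standard Gaussian. With probability at least $1-\beta$, at least $\varepsilon|\mathcal V|/\Lambda$ of the vectors satisfy*
$$|g\cdot v|\le\varepsilon,\qquad|g\cdot w_v|\ge1/\Lambda.$$

*Proof.* Put $n=|\mathcal V|$, and let $\xi>0$ be chosen later. The matrix $n^{-1}\sum_vvv^{\mathsf T}$ has trace one. Let $P$ project onto its eigenvectors with eigenvalue above $\xi$, so that $\operatorname{rank}P\le1/\xi$. With $q_v=v-Pv$,
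$$n^{-2}\sum_{v,v'}(q_v\cdot q_{v'})^2\le\xi.\tag{A.1}$$

Fix a subspace of $\ker P$ of dimension at most one. At most
$$m=(1+4/\theta)^{1+1/\xi}$$
vectors $v$ have $q_v$ within $\theta/4$ of it. Indeed, their projections onto the sum of this subspace and $\operatorname{range}P$ are $\theta/2$-separated points of a unit ball of dimension at most $1+1/\xi$.

Put $r=\sqrt{12/\beta}$. By Markov's inequality, with probability at least $1-\beta/3$ at most $n/4$ vectors have $|g\cdot Pv|>r$. Condition on such a value of $Pg$, and let
$$\mathcal V'=\{v:|g\cdot Pv|\le r,\ \|q_v\|>\theta/4\}.$$
If $\Lambda\ge4m$, then $|\mathcal V'|\ge n/2$. For $v\in\mathcal V'$, let $I_v$ be the indicator of $|g\cdot v|\le\varepsilon$. Conditionally, $g\cdot v$ is normal with mean in $[-r,r]$ and standard deviation in $[\theta/4,1]$. Hence
$$c_1\varepsilon\le\mathbb EI_v\le C_1\varepsilon.$$
Here and below, $c_1,C_1,C_2$ depend only on $\theta$ and $\beta$.

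Suppose that $q_{v'}$ is farther than $\theta/4$ from the line through $q_v$. The conditional correlation $\rho$ of $g\cdot v$ and $g\cdot v'$ then satisfies $1-\rho^2\ge\theta^2/16$. For such $\rho$, the standard bivariate normal density is Lipschitz in $\rho$, uniformly on bounded sets. Comparing it with the density at $\rho=0$ gives
$$\operatorname{Cov}(I_v,I_{v'})\le C_2\varepsilon^2|q_v\cdot q_{v'}|.$$
For each $v$, each of the at most $m$ remaining covariances is at most $C_1\varepsilon$. By (A.1) and Cauchy–Schwarz, $X=\sum_{v\in\mathcal V'}I_v$ satisfies
$$\mathbb EX\ge c_1\varepsilon n/2,\qquad\operatorname{Var}X\le C_2\sqrt\xi\,\varepsilon^2n^2+C_1m\varepsilon n.$$
Choose $\xi$ small and then $\Lambda$ large. Chebyshev's inequality gives $X\ge c_1\varepsilon n/4$ with conditional probability at least $1-\beta/3$.

Finally, without conditioning, $g\cdot v$ and $g\cdot w_v$ are independent. The expected number of $v$ with $|g\cdot v|\le\varepsilon$ and $|g\cdot w_v|<1/\Lambda$ is therefore at most $\varepsilon n/\Lambda$. For large $\Lambda$, this number is at most $c_1\varepsilon n/8$ with probability at least $1-\beta/3$. At least $c_1\varepsilon n/8\ge\varepsilon n/\Lambda$ vectors remain. ∎

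**Lemma 5.** *Fix $\tau,\eta\in(0,1)$ and let $T/n\to\tau$. There is $c>0$ such that the following holds for large $n$. Let $k\ge0$ and $n^{-3}\ge\varepsilon_1\ge\dots\ge\varepsilon_k>0$ satisfy*
$$\sum_{j=1}^k\log(1/\varepsilon_j)\le(1-\eta)\log\binom nT.$$
*Put $d=T-k$, and let $\Gamma$ be an $n\times(T+1)$ standard Gaussian matrix. With probability at least $1-e^{-10n}$, there are a set $S$ of $T$ rows and a unit vector $v$ such that*
$$\Gamma_Sv=0,\qquad|v_{d+1}|\ge c/n,\qquad|v_{d+1+j}|\le n\varepsilon_j\quad(1\le j\le k).$$

*Proof.* The hypothesis gives $k\le n/\log n$. Fix a small $\delta>0$ and put $m=\lceil\delta n\rceil$. Reserve the last $m$ rows. Let $\Gamma^0$ consist of the other rows and the first $d+1$ columns.

*Step 1: a large separated family.* By Lemma 3 and a union bound over at most $2^n$ row sets, there are constants $c_0,C_0$ such that, with probability at least $1-e^{-11n}$,

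- $\|\Gamma^0\|\le C_0\sqrt n$, and
- every $d+m$ rows of $\Gamma^0$ form a matrix with least singular value at least $c_0\sqrt n$.

Assume this from now on.

Take any set $P$ of $d+m$ unreserved rows and apply Lemma 1 to its first $d$ columns. We obtain a $d$-set $S\subset P$ whose $d\times d$ submatrix has an inverse of norm at most $\sqrt n/c_0$. Solving for the first $d$ coordinates gives a unit vector $v_S\in\mathbb R^{d+1}$ with
$$\Gamma^0_Sv_S=0,\qquad|(v_S)_{d+1}|\ge2c/n,$$
for a constant $c>0$. Call a $d$-set *good* if it has such a vector.

Let $\mathcal S$ be a maximal family of good sets with $|S\setminus S'|\ge m$ for distinct members. Every $P$ contains a good set, so by maximality its symmetric difference with some member of $\mathcal S$ has size less than $3m$. Since $d/n\to\tau$, for small enough $\delta$ we get
$$|\mathcal S|\ge\binom{n-m}{d+m}\Big/\sum_{i\le3m}\binom ni\ \ge\ \binom nT^{1-\eta/2}.\tag{A.2}$$
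For distinct $S,S'\in\mathcal S$,
$$c_0\sqrt n\le\|\Gamma^0_{S\cup S'}v_S\|=\|\Gamma^0_{S'\setminus S}(v_S-v_{S'})\|\le C_0\sqrt n\,\|v_S-v_{S'}\|.$$
Thus the vectors $v_S$ are $2\theta$-separated for a constant $\theta\in(0,1)$. Extend them by zeros to $\mathbb R^{T+1}$.

*Step 2: adding $k$ rows.* Choose $\beta$ so that $2^m\beta^{m/2}\le e^{-11n}$, and take $\Lambda$ from Lemma 4. We update a family of pairs $(S,v)$ in $k$ stages. At the start of stage $j$, each pair has $|S|=d+j-1$ and $\Gamma_Sv=0$, and $v$ is a unit vector supported on the first $d+j$ coordinates.

The vectors in $\ker\Gamma_S$ supported on the first $d+j+1$ coordinates form a space of dimension at least two. Choose in it a unit vector $w_v\perp v$. Expose reserved rows $g$, one at a time, until one satisfies the conclusion of Lemma 4 with $\varepsilon=\varepsilon_j$. Keep the pairs that satisfy both inequalities of that lemma. For each of them, add this row to $S$ and replace $v$ by
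$$\frac{v-\alpha w_v}{\sqrt{1+\alpha^2}},\qquad\alpha=\frac{g\cdot v}{g\cdot w_v}.$$
The new vector is annihilated by the enlarged set of rows, and it has moved by at most $|\alpha|\le\Lambda\varepsilon_j$.

We check that Lemma 4 applies throughout. The total movement of a vector is at most $k\Lambda n^{-3}\le n^{-2}$, so the family stays $\theta$-separated. By (A.2) and $\Lambda^k=e^{o(n)}$,
$$|\mathcal S|\prod_{j=1}^k(\varepsilon_j/\Lambda)\ge1.$$
This gives the size condition of Lemma 4 at every stage, and shows that the final family is nonempty.

Each newly exposed row is independent of the past, and fails with conditional probability at most $\beta$. Since $k\le m/2$, the process can run out of rows only if at least $m/2$ rows fail. This has probability at most $2^m\beta^{m/2}\le e^{-11n}$.

A final pair has $|S|=T$ and $|v_{d+1}|\ge2c/n-n^{-2}\ge c/n$. Coordinate $d+1+j$ is zero before stage $j$, so
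$$|v_{d+1+j}|\le\Lambda\sum_{i\ge j}\varepsilon_i\le n\varepsilon_j.\qquad∎$$

**Proof of Theorem 3.** The vector $\tilde x_0=O^{\mathsf T}x_0$ is standard Gaussian and independent of $O$. Let $G,W,z$ refer to $A_0$ and $\tilde x_0$. The rotated network then has input operator $OG$ and free response $Oz$. Write $O'$ for the non-driver block of $O$, and put
$$n=N-M,\qquad T'=T-M,\qquad\omega=\omega\big((1-\eta)\log K\big).$$

*Step 1: controlling the driver nodes.* For $s\le\min\{t,1/(4a)\}$ we have $\|e^{A_0s}-I\|\le1/2$. Hence $W_{DD}\succeq cI$. Let $G_Du=(Gu)_D$. The input
$$u_0=-G_D^*W_{DD}^{-1}z_D$$
drives the nodes in $D$ to zero and has $\|u_0\|^2\le C\|z\|^2$. It leaves the other nodes at
$$z'=z_{D^c}-W_{D^cD}W_{DD}^{-1}z_D.$$
This is a centred Gaussian vector with covariance at least $e^{-2at}I$, and $\|z'\|\le C\|\tilde x_0\|$.

Further inputs will lie in $\ker G_D$, which has codimension $M$ and is orthogonal to $u_0$. Let $G':\ker G_D\to\mathbb R^n$ be the restriction of $G$. By the minimax principle, its singular values satisfy $\sigma_i'\ge\sigma_{M+i}$. Let $f_1,\dots,f_{T'}$ be its leading left singular vectors.

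Let $k$ be the number of indices $M<i\le T$ with $\sigma_i<n^{-3}\omega$. Put
$$d=T'-k,\qquad\varepsilon_j=\sigma_{M+d+j}/\omega\quad(1\le j\le k).$$
For large $N$,
$$\sum_j\log(1/\varepsilon_j)\le\Phi(\omega)=(1-\eta)\log K\le(1-\eta/2)\log\binom n{T'}.$$
So Lemma 5 applies with $T'$ and $\eta/2$ in place of $T$ and $\eta$.

*Step 2: passing to a Gaussian matrix.* Define
$$X=[\,f_1,\dots,f_d,\ z'/\|z'\|,\ f_{d+1},\dots,f_{T'}\,].$$
The orthogonal complement of the $f_i$ has dimension $N-T\ge cN$. By the Gaussian tail and small-ball bounds, outside an event of probability $2e^{-10n}$ we have
$$\|\tilde x_0\|\le C\sqrt N,\qquad\operatorname{dist}\big(z',\operatorname{span}\{f_i\}\big)\ge c\sqrt N.$$
The singular values of $X$ then lie in $[c,C]$.

Write $X=U_0R_0$, with $U_0$ having orthonormal columns and $R_0$ upper triangular. Given $\tilde x_0$, the frame $O'U_0$ is uniformly distributed. Let $R_1$ be an independent copy of the triangular QR factor, with positive diagonal, of an $n\times(T'+1)$ standard Gaussian matrix. Then $\Gamma=O'U_0R_1$ is standard Gaussian, and
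$$O'X\Delta=n^{-1/2}\Gamma,\qquad\Delta=n^{-1/2}R_0^{-1}R_1.$$
By Lemma 3, outside a further event of probability $e^{-10n}$, the singular values of the upper triangular matrix $\Delta$ lie in $[c,C]$. In particular, its diagonal entries have modulus at least $c$.

Take $S$ and $v$ from Lemma 5, and put $\zeta=\Delta v$. Then $(O'X\zeta)_S=0$ and $\|\zeta\|\le C$. Since $\Delta$ is upper triangular and the $\varepsilon_j$ are nonincreasing,
$$|\zeta_{d+1+j}|\le Cn^{3/2}\varepsilon_j,\qquad|\zeta_{d+1}|\ge c/n-Cn^{-3/2}\ge c/(2n).$$

*Step 3: the energy.* Multiply $X\zeta$ by $\|z'\|/\zeta_{d+1}$. The result is $z'+\sum_i\alpha_if_i$, where
$$\sum_{i\le d}\alpha_i^2\le CN^3,\qquad\alpha_{d+j}^2\le CN^6\varepsilon_j^2.$$
The vector $\sum_i\alpha_if_i$ is produced by an input $u'\in\ker G_D$ with $\|u'\|^2=\sum_i(\alpha_i/\sigma_i')^2$. Since $\sigma'_d\ge n^{-3}\omega$ and $\sigma'_{d+j}\ge\varepsilon_j\omega$,
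$$\|u'\|^2\le CN^9\omega^{-2}.$$
Moreover, $T\log(\omega/\sigma_1)\le\Phi(\omega)\le N\log2$, so $\omega\le C$. Hence $\|u_0\|^2\le CN\omega^{-2}$.

In the rotated network, $u_0+u'$ drives the $T$ nodes of $D\cup S$ to zero. Thus the least energy over all $T$-sets is at most $N^{10}\omega^{-2}$, outside an event $\mathcal B$ of probability at most $4e^{-10n}\le e^{-4N}$.

*Step 4: the expectation.* On $\mathcal B$, use the optimal fixed set $S_0=S_0(O)$. Its energy is a nonnegative Gaussian quadratic form, so
$$\mathbb E[\mathcal E(S_0)^2\mid O]\le3J(D)^2.$$
Also $\log(\omega/\sigma_T)\le\Phi(\omega)\le N\log2$. Lemma 2 and Cauchy–Schwarz now give
$$\mathbb E[\mathcal E(S_0)\mathbf 1_{\mathcal B}]\le\sqrt3\,N^3e^{2at}4^Ne^{-2N}\omega^{-2}\le\omega^{-2}$$
for large $N$. Adding the two contributions proves the theorem. ∎

## Appendix B. Proof of Theorem 4

Both bounds use the polynomial $w(s)=s^\ell(t-s)^\ell$. Norms of functions are taken in $L^2[0,t]$, and $w^{(-j)}$ is the $j$-fold integral of $w$ from $0$.

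*Step 1: norms of derivatives.* Integration by parts gives $\|w^{(\ell)}\|^2=(2\ell)!\int_0^tw$. Evaluating the beta integral, we find
$$\frac{\|w^{(\ell)}\|}{(2\ell)!}=\frac{\int_0^tw}{\|w^{(\ell)}\|}=\gamma_\ell.\tag{B.1}$$
For $1\le j<\ell$ we have $\|w^{(j)}\|^2=-\int w^{(j-1)}w^{(j+1)}$, so the sequence $\|w^{(j)}\|$, $0\le j\le\ell$, is log-convex. Since $w$ is the $\ell$-fold integral of $w^{(\ell)}$,
$$\|w\|\le\frac{t^\ell}{\ell!}\|w^{(\ell)}\|\le(et/\ell)^\ell\|w^{(\ell)}\|.$$
Therefore, for $0\le m\le\ell$ and $j\ge1$,
$$\|w^{(\ell-m)}\|\le(et/\ell)^m\|w^{(\ell)}\|,\qquad\|w^{(-j)}\|\le\frac{t^j}{j!}(et/\ell)^\ell\|w^{(\ell)}\|.\tag{B.2}$$

*Step 2: the upper bound.* Let $\Pi_j$ project onto $\mathcal K_j^\perp$. Since $A\mathcal K_{j-1}\subset\mathcal K_j$, for $1\le j\le\ell$ and every vector $x$,
$$\|\Pi_jAx\|\le a\|\Pi_jx\|+h_j^+\|\Pi_{j-1}x\|.$$
Induction on $i$ gives
$$\|\Pi_jA^iB\|\le\binom ija^{i-j}p_j^+.\tag{B.3}$$

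Define the Padé denominator
$$q(A)=\sum_{i=0}^\ell\frac{(-tA)^i}{i!}\prod_{r=0}^{i-1}\frac{\ell-r}{2\ell-r}.$$
Each factor in the product is at most $1/2$ and tends to $1/2$ as $\ell\to\infty$. Hence $q(A)-e^{-tA/2}\to0$ uniformly for $\|A\|\le a$, and $\|q(A)^{-1}\|\le C$ for $\ell\ge\ell_0$.

The derivative $w^{(2\ell)}=(-1)^\ell(2\ell)!$ is constant, and Hermite's identity reads
$$q(A)e^{As}=\sum_{i\ge0}A^i\,\frac{w^{(2\ell-i)}(s)}{w^{(2\ell)}}.$$
It holds because both sides solve $Y'=AY$ and agree at $s=0$. Multiply by $\Pi_\ell$ on the left and by $B$ on the right. The terms with $i<\ell$ vanish. Splitting the rest into $i=\ell+m$ and $i=2\ell+j$, and using (B.1)–(B.3), we obtain
$$\|\Pi_\ell q(A)G\|\le\gamma_\ell p_\ell^+\Bigg[\sum_{m=0}^\ell\frac{(2eat)^m}{m!}+\Big(\frac{4eat}\ell\Big)^\ell\sum_{j\ge1}\frac{(2at)^j}{j!}\Bigg]\le C\gamma_\ell p_\ell^+.$$
Since $I-\Pi_\ell$ has rank $\ell M$, it follows that $\sigma_{\ell M+1}\le C\gamma_\ell p_\ell^+$.

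*Step 3: the lower bound.* For $j\le\ell$, each $x\in\mathcal K_{j+1}$ has a unique expansion $x=\sum_{i=0}^jA^iBb_i(x)$ with $b_i(x)\in\mathbb R^M$. We claim that
$$\|b_i(x)\|\le\binom ji(2a)^{j-i}\,\|x\|/p_j^-.\tag{B.4}$$
This is clear for $j=0$. For $j\ge1$, invert the link $A_j$ to write $x=Ay+x'$, with $y\in V_{j-1}$ and $x'\in\mathcal K_j$. Since $h_j^-\le a$,
$$\|y\|\le\|x\|/h_j^-,\qquad\|x'\|\le2a\|x\|/h_j^-.$$
Now $b_i(x)=b_{i-1}(y)+b_i(x')$, with out-of-range coefficients equal to zero. Pascal's rule completes the induction.

For $x\in\mathcal K_{\ell+1}$, use the input
$$u(s)=\sum_{i=0}^\ell(-1)^iw^{(i)}(s)\,b_i(x).$$
Integration by parts produces no boundary terms, so
$$Gu=\Big(\int_0^tw\Big)Fx,\qquad F=\frac{\int_0^te^{As}w(s)\,ds}{\int_0^tw}.$$
The normalized weight $w$ concentrates at $t/2$. Hence $F-e^{tA/2}\to0$ uniformly for $\|A\|\le a$, and $\|F^{-1}\|\le C$ for $\ell\ge\ell_0$. By (B.2) and (B.4),
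$$\|u\|\le e^{2eat}\,\|w^{(\ell)}\|\,\|x\|/p_\ell^-.$$
With (B.1), this gives $\|Gu\|\ge c\gamma_\ell p_\ell^-\|u\|$ on a space of inputs of dimension $(\ell+1)M$. The minimax principle gives the lower bound. ∎

## Appendix C. Proof of Theorem 5

With probability tending to one, $\|A\|\le a:=|\kappa|+3$. Put $\ell_1=\lceil T/M\rceil-1$. The assumption on $M$ gives $\log N\le\sqrt L$, so polynomial factors in $N$ contribute only $O(\sqrt L)$ to logarithms.

*Step 1: the links, for all driver sets at once.* Fix $D$ and expose $A$ on one layer at a time, as in the tridiagonalization of Gaussian matrices [20]. The restriction of $A$ to $\mathcal K_{j-1}$ determines $\mathcal K_j$ and $V_{j-1}$. Given this restriction, the block of $Z$ from $V_{j-1}$ to $\mathcal K_j^\perp$ is an $(N-jM)\times M$ standard Gaussian matrix, in both the directed and the undirected case.

Thus, for $1\le j\le\ell_1$, the singular values of $\sqrt N A_j$ are those of independent Gaussian matrices of these sizes. In particular, almost surely $\dim\mathcal K_{\ell_1+1}=(\ell_1+1)M$. By Lemma 3(a),
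$$\big|\sqrt Nh_j^\pm-\sqrt{N-jM}\big|\le\sqrt M+Y_j,$$
where the $Y_j\ge0$ are independent and $\mathbb P(Y_j>x)\le2e^{-x^2/2}$. This implies $\mathbb Ee^{Y_j^2/4}\le3$. Hence, with probability at least $1-3N^{-M-1}$,
$$\max_jY_j\le C\sqrt{M\log N},\qquad\sum_jY_j^2\le C(L+M\log N).$$
There are at most $N^M$ driver sets, so these bounds hold for all of them with probability tending to one.

We have $N-jM\ge N-T\ge cN$ and $\sqrt M+Y_j=o(\sqrt N)$. Cauchy–Schwarz therefore gives
$$\sum_{j\le\ell_1}\Big|\log h_j^\pm-\tfrac12\log(1-j/L)\Big|\le\frac C{\sqrt N}\Big(L\sqrt M+\sqrt{L(L+M\log N)}\Big)=O(\sqrt L).$$

*Step 2: the water level.* Put
$$\delta_\ell=\gamma_\ell\prod_{j=1}^\ell\sqrt{1-j/L}.$$
By Theorem 4, uniformly in $D$,
$$\log\sigma_i=\log\delta_{\lceil i/M\rceil-1}+O(\sqrt L)\qquad(T/2\le i\le T).$$
Lemma 2 and Stirling's formula now give, for every $D$,
$$\log J(D)=-2\log\delta_{\ell_1}+O(\sqrt L)=(2\tau+o(1))L\log L.\tag{C.1}$$

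In this range of indices, $\delta_{\ell-1}/\delta_\ell=\Theta(L)$. Consequently,
$$\log\frac{\sigma_{T-i}}{\delta_{\ell_1}}=\frac iM\big(\log L+O(1)\big)+O(\sqrt L)\qquad(0\le i\le T/2).$$
Fix $b>0$ and let $x=b\sqrt{L\log L}$. The positive terms of $\Phi(\delta_{\ell_1}e^x)$ are those with $i$ up to $(1+o(1))Mx/\log L=o(N)$. Summing them gives
$$\Phi(\delta_{\ell_1}e^x)=(1+o(1))\frac{Mx^2}{2\log L}=\big(b^2/2+o(1)\big)N.$$
Since $\Phi$ is monotone, for every fixed $r>0$ and uniformly in $D$,
$$\log\omega\big((r+o(1))N\big)=\log\delta_{\ell_1}+(1+o(1))\sqrt{2rL\log L}.\tag{C.2}$$

*Step 3: the two bounds.* We have $\log K=(H(\tau)+o(1))N$. Theorem 2 and (C.2), applied to every $D$, give
$$\log J^*_{\rm ad}\ge-2\log\delta_{\ell_1}-(1+o(1))\sqrt{8H(\tau)L\log L}.$$

For the reverse inequality, fix one driver set $D$ and a number $\eta\in(0,1)$. The Gaussian network has the same law as a random rotation of an independent copy $A_0$. Condition on an $A_0$ for which the norm bound and (C.2) hold. By Theorem 3 and Markov's inequality, with conditional probability at least $1-1/N$,
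$$J_{\rm ad}(D)\le N^{12}\,\omega\big((1-\eta)\log K\big)^{-2}.$$
Hence, with probability tending to one,
$$\log J^*_{\rm ad}\le-2\log\delta_{\ell_1}-(1+o(1))\sqrt{8(1-\eta)H(\tau)L\log L}.$$
Since $\eta$ is arbitrary, comparing both bounds with (C.1) proves the theorem. ∎
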